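# Safe Flexible Trajectory Tracking with Input-to-State Stability and a Delay Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Model Predictive Flexible trajectory Tracking Control (MPFTC) keeps a nonlinear system within constraints that are revealed online, but its stability when these constraints are active was left open. For every prediction horizon, we give an example in which the original controller does not converge although the reference is feasible. We then modify the controller by one scalar state, a cost on that state, a rescaled terminal cost and one linear constraint. We assume quadratic costs, a Lipschitz reference, bounded predicted deviations and clock inputs, a stabilizing set that tolerates small slowdowns of the reference clock, and a safe set in which that clock runs slow, as at standstill. The modified controller remains safe and is input-to-state stable with respect to the lack of free space ahead. Its delay exceeds by at most a constant that of any schedule along the reference that is chosen in hindsight, keeps a fixed margin from the obstacles and never regains lost time. The constant does not depend on the number of obstacles or stops. The accumulated tracking error is at most linear in the initial error and the delay of that schedule.

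## I. Introduction

Model Predictive Control (MPC) has a mature stability theory when the constraints are known at the design stage [2]. A mobile system, however, learns many of its constraints from its sensors, and these can make the reference infeasible at any time. A common way to remain safe is to keep available a maneuver that ends in a safe configuration [3]. Batkovic, Ali, Falcone and Zanon [1] combined this idea with an adjustable reference clock, related to path-following control [4]. Their main result [1, Theorem 2] is that the resulting controller, safe MPFTC, is recursively feasible and hence safe. It gives no guarantee of convergence or progress, and they leave Input-to-State Stability (ISS) [5] in the presence of obstacles as an open question.

Later results treat neighboring problems. ISS is proved in [6] for linear time-varying systems with a dynamically infeasible reference, but the constraints are known and recursive feasibility is assumed. Convergence to a setpoint is proved in [7] for a partially unknown, fixed constraint set, and in [8] for planar environments that eventually become static. The multi-agent scheme of [9] guarantees collision avoidance and the decrease of a contingency cost, for equilibrium references. Time and path governors [10], [11] reach the end of a path that is clear of obstacles. To our knowledge, no existing result bounds both the tracking error and the delay of a nonlinear safe MPC scheme when obstacles keep appearing.

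Two difficulties stand in the way. First, a receding-horizon controller may stay next to an obstacle forever, because dropping back is too expensive within its horizon. Second, every emergency maneuver loses time, and these losses could add up. We address both by recording how much time the controller should still give up, and by forcing it to do so when the constraints may be active. Time lost in one maneuver then serves as a reserve against later obstacles.

Our contributions are the following.

(a) We give a modification of safe MPFTC that preserves safety and is ISS with linear gain. The input is the lack of free space ahead or, behind a moving obstacle, the amount by which the obstacle is slower than the reference.

(b) We bound its delay by that of any nondecreasing delay schedule with a fixed obstacle margin, plus a constant. We also bound its accumulated error linearly in that delay and the initial error.

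(c) We show by examples that the original controller need not converge, and that it can stop infinitely often behind a slightly slower vehicle. Further examples show that neither a slow safe set nor an obstacle margin can simply be dropped.

Beyond the hypotheses of [1], results (a) and (b) use quadratic costs, a Lipschitz reference, bounded predicted deviations and clock inputs, and two conditions on the terminal sets. The last two hold when the stabilizing set is a level set of the terminal cost and the safe set consists of steady states.

Several ingredients are borrowed. The plans and the recursive feasibility argument are those of [1]. The new state follows Lindley's queueing recursion [12], and its penalty resembles the offset cost of [13]. Avoiding moving obstacles by retiming a path goes back to [14], and the observation that arriving early does no harm if one can wait is used in [15]. Giving the benchmark a handicap is standard in online optimization [16].

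Section II states the problem, and Section III introduces the modified cost. Section IV gives the controller and the main theorem. Section V contains the examples, and Section VI concludes.

### A. Notation

We consider the system

$$x_{k+1}=f(x_k,u_k),\tag{1}$$

with known constraints $h_n(x,u)\le0$ and a-priori unknown constraints $g_n(x,u)\le0$ at time $n$. The prediction of $g_n$ available at time $k$ is $g_{n|k}$, and predicted variables are indexed in the same way. No convexity is assumed. We write $\mathbb I_a^b=\{a,\dots,b\}$, $(a)_+=\max\{a,0\}$ and $\|x\|_P^2=x^\top Px$.

Constants depend only on the system, the known constraints, the reference and the controller design. They never depend on $g$, on the initial state or on time.

## II. Problem Description

The reference $(r^x(\tau),r^u(\tau))$, $\tau\in\mathbb R$, is evaluated at a clock with dynamics

$$\tau_{k+1}=\tau_k+t_s+v_k,\qquad |v_k|\le\bar v,\tag{2}$$

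where $t_s$ is the sampling time. The bound $\bar v$ is absent in [1] and may be arbitrarily large. We define the state error, the total deviation and the delay by

$$e_k=x_k-r^x(\tau_k),\qquad z_k=\|(e_k,\;u_k-r^u(\tau_k),\;v_k)\|,\qquad L_k=\tau_0+kt_s-\tau_k .$$

Thus $L_0=0$ and $L_{k+1}=L_k-v_k$. For $W,P\succ0$, let

$$q(x,u,\tau)=\|(x-r^x(\tau),\,u-r^u(\tau))\|_W^2,\qquad p(x,\tau)=\|x-r^x(\tau)\|_P^2 .$$

Fix horizons $M\ge N\ge1$, a stabilizing set $\mathcal X^s(\tau)$ and a safe set $\mathcal X_{\rm safe}(\tau)\subseteq\mathcal X^s(\tau)$.

**Definition 1 (Plans).** A *nominal plan* at time $k$ is an $N$-step trajectory of (1), (2) that satisfies the known constraints and has $x_{k+N|k}\in\mathcal X^s(\tau_{k+N|k})$. A *safe plan* is an $M$-step trajectory of (1), (2) with

$$\begin{aligned}
&h_n(x_{n|k},u_{n|k})\le0,\quad g_{n|k}(x_{n|k},u_{n|k})\le0, && n\in\mathbb I_k^{k+M-1},\\
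&x_{n|k}\in\mathcal X^s(\tau_{n|k}), && n\in\mathbb I_{k+N}^{k+M},\\
&x_{k+M|k}\in\mathcal X_{\rm safe}(\tau_{k+M|k}).
\end{aligned}\tag{3}$$

The first $N$ steps of a safe plan form a nominal plan. The controller of [1], which we call the *original controller*, minimizes $\sum_{n=k}^{k+N-1}(q+wv_{n|k}^2)+p$ over safe plans. Here $w>0$, and $p$ is evaluated at time $k+N$.

A controller is *safe* if $h_k(x_k,u_k)\le0$ and $g_k(x_k,u_k)\le0$ for all $k$. We seek a safe controller with bounds on both $z_k$ and $L_k$. The delay matters because a system that rests on the reference path can have a small state error while making no progress.

## III. Flexible Tracking with a Clock Debt

We introduce a *debt* $D\ge0$, the time that the clock should still lose. Its predicted dynamics are

$$D_{n+1|k}=(D_{n|k}+v_{n|k})_+ .\tag{4}$$

For $\mu>0$, the cost of a plan with initial debt $D_{k|k}=D$ is

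$$J=\sum_{n=k}^{k+N-1}\Big(q(x_{n|k},u_{n|k},\tau_{n|k})+wv_{n|k}^2+\mu D_{n|k}^2\Big)+F(x_{k+N|k},\tau_{k+N|k},D_{k+N|k}),\tag{5}$$

with $F$ given in (6) below. Let $V_k^0(x,\tau,D)$ and $V_k(x,\tau,D)$ be the minima of $J$ over the nominal and the safe plans from $(x,\tau)$, respectively. They equal $+\infty$ if no such plan exists. The debt has no effect on feasibility.

**Assumption 1 (Regularity).** There is $\Gamma$ with $\|r^x(\tau)-r^x(\tau')\|_P\le\Gamma|\tau-\tau'|$ for all $\tau,\tau'$. The deviations $x-r^x(\tau)$ and $u-r^u(\tau)$ are uniformly bounded along all nominal plans. All feasible optimization problems below attain their minima.

The boundedness requirement holds, for example, if $r^u$ is bounded, the known constraints bound $u$ and $f(x,u)-x$, and the state error is uniformly bounded on $\mathcal X^s$.

**Assumption 2 (Stabilizing terminal conditions).** There are a control law $\kappa$ and numbers $r_0>0$, $v_0\in(0,\bar v]$ with the following properties. Each $\mathcal X^s(\tau)$ contains the closed ball of radius $r_0$ around $r^x(\tau)$. For $x\in\mathcal X^s(\tau)$, $u=\kappa(x,\tau)$ and $x^+=f(x,u)$:

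a) $h_n(x,u)\le0$ for all $n$, and $p(x^+,\tau+t_s)\le p(x,\tau)-q(x,u,\tau)$;

b) $x^+\in\mathcal X^s(\tau+t_s+v)$ for all $v\in[-v_0,0]$.

In [1], condition b) is required only for $v=0$. Fix $\chi\in(0,1)$ with $q\ge\chi p$. If $\mathcal X^s(\tau)=\{x:p(x,\tau)\le\alpha\}$ with $\alpha>0$, then a) implies b) for small $v_0$, since

$$\sqrt{p(x^+,\tau+t_s+v)}\le\sqrt{(1-\chi)\alpha}+\Gamma|v| .$$

We use the terminal cost

$$F(x,\tau,D)=2p(x,\tau)+\varphi(D),\qquad \varphi(D)=\mu_fD^2\Big(1+\frac D{v_0}\Big),\tag{6}$$

where $\mu_f=\mu+w+(2+4/\chi)\Gamma^2$.

Fix any buffer length $b>0$. Let $\bar U^2$ be the supremum of $J$ over all times, all nominal plans and all initial debts in $[0,b]$. It is finite by Assumption 1. Put

$$U_k=\sqrt{V_k^0},\qquad c_1=\min\{\lambda_{\min}(W),w,\mu\}^{-1/2}.$$

A stage of (5) with total deviation $z$ and debt $D$ costs at least $(z^2+D^2)/c_1^2$. In particular,

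$$D\le c_1U_k(x,\tau,D).\tag{7}$$

**Lemma 1 (Nominal value function).** Under Assumptions 1 and 2, there are constants $c_2,c_3>0$ and $\rho\in(0,1)$ such that the following statements hold whenever $U_k(x,\tau,D)\le\bar U$.

(i) $U_k(x,\tau,D)\le c_2\|(e,D)\|$, where $e=x-r^x(\tau)$.

(ii) The first step of any optimal nominal plan leads to $(x^+,\tau^+,D^+)$ with $U_{k+1}(x^+,\tau^+,D^+)\le\rho\,U_k(x,\tau,D)$.

(iii) If $D\le D'\le b$, then $U_k(x,\tau,D')\le U_k(x,\tau,D)+c_3(D'-D)$.

*Proof.* On $\mathcal X^s(\tau)$, consider the terminal law $u=\kappa(x,\tau)$, $v=-\min\{D,v_0\}$. It satisfies the known constraints and keeps the state in $\mathcal X^s$. Young's inequality and $q\ge\chi p$ give

$$2p(x^+,\tau+t_s+v)\le(2+\chi)(p-q)+(2+4/\chi)\Gamma^2v^2\le2p-q+(2+4/\chi)\Gamma^2v^2 .$$

Moreover, $\varphi(D+v)\le\varphi(D)-\mu_fD^2$. Indeed, the left side is zero if $D\le v_0$, and is at most $\mu_fD^3/v_0$ otherwise. Since $|v|\le D$, we obtain

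$$F(x^+,\tau+t_s+v,D+v)+q+wv^2+\mu D^2\le F(x,\tau,D).\tag{8}$$

(i) If $\|e\|\le r_0$, iterating (8) gives $V_k^0\le F$. By (7), $D\le c_1\bar U$, so $F$ is at most a constant times $\|(e,D)\|^2$. If $\|e\|>r_0$, then $U_k\le\bar U\|e\|/r_0$. We may take $c_2>1/c_1$.

(ii) Shift the plan and append the terminal law. By (8) and (i),

$$V_{k+1}^0(x^+,\tau^+,D^+)\le V_k^0-\|(e,D)\|^2/c_1^2\le\big(1-(c_1c_2)^{-2}\big)V_k^0=:\rho^2V_k^0 .$$

(iii) For a fixed nominal plan, $\sqrt J$ is the Euclidean norm of a vector that depends on $D$ only through the entries $\sqrt\mu D_{n|k}$ and $\sqrt{\varphi(D_{k+N|k})}$. Each $D_{n|k}$ is 1-Lipschitz in $D$ and lies in $[0,b+N\bar v]$, where $\sqrt\varphi$ is Lipschitz. Hence $\sqrt J$ is Lipschitz in $D\in[0,b]$, uniformly over plans. Apply this to a plan that is optimal for $D$. ∎

## IV. Safety-Enforcing MPC with a Delay Guarantee

Section IV-A defines how the controller measures free space. Section IV-B gives the controller and its basic estimates. The main theorem follows in Section IV-C.

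### A. Clear Clock Values

We keep the consistency requirement of [1].

**Assumption 3 (Unknown constraint dynamics).** $g_n\le g_{n|k}$ for $n\ge k$, and $g_{n|k+1}\le g_{n|k}$ for $n>k$.

The environment may react to the system, since all our arguments apply to each closed-loop trajectory separately.

**Definition 2 (Clear clock values).** A value $\tau$ is *clear* at time $k$ if $V_k(x,\tau,D)=V_k^0(x,\tau,D)$ for all $x$ and all $D\ge0$. The set of clear values is denoted by $\mathcal C_k^\star$.

At a clear value, safety costs nothing. For a given design, $\mathcal C_k^\star$ depends only on the predictions $g_{\cdot|k}$. A collision check gives a sufficient test.

**Lemma 2 (Collision check).** Let Assumptions 1 and 2 hold. Suppose that, at any time, every state in $\mathcal X^s$ can be steered to $\mathcal X_{\rm safe}$ in $M-N$ steps of (1), (2), within $\mathcal X^s$ and the known constraints. Then there is a constant $r_1$ such that $\tau\in\mathcal C_k^\star$ whenever $g_{n|k}(x,u)\le0$ for all $n\in\mathbb I_k^{k+M-1}$ and all $(x,u)$ with $h_n(x,u)\le0$ and $\|x-r^x(\tau)\|\le r_1$.

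*Proof.* Extend a nominal plan with initial clock $\tau$ by such a maneuver. Every point of $\mathcal X^s$ starts a nominal plan, so the state errors along the extended plan are uniformly bounded. Its clock stays within $M(t_s+\bar v)$ of $\tau$. As $r^x$ is Lipschitz, its states stay within a constant distance $r_1$ of $r^x(\tau)$. The extended plan is therefore safe, and it has the same cost. ∎

The controller may use any subset $\mathcal C_k\subseteq\mathcal C_k^\star$. It computes the *clearance deficit*

$$\delta_k=b-\sup\{c\in[0,b]:[\tau_k,\tau_k+c]\subseteq\mathcal C_k\},\qquad \sup\emptyset:=0 .\tag{9}$$

Thus $\delta_k=0$ if the whole buffer ahead belongs to $\mathcal C_k$, and $\delta_k=b$ if $\tau_k\notin\mathcal C_k$.

### B. Terminal Conditions and Yielding

**Assumption 4 (Slow safe set).** There is a constant $\nu>0$ such that each $x\in\mathcal X_{\rm safe}(\tau)$ admits an input $u$ and a $v\in[-\bar v,-\nu]$ with $f(x,u)\in\mathcal X_{\rm safe}(\tau+t_s+v)$, and with $h_n(x,u)\le0$ and $g_{n|k}(x,u)\le0$ for all $n\ge k\ge0$.

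This is the safe-set assumption of [1], with the added requirement that the clock runs slow. For safe steady states and $\bar v\ge t_s$, one takes $v=-t_s$.

The controller alternates between *tracking steps* and *yielding episodes*. It starts with $D_0^-=0$ and no open episode. At time $k$ it proceeds as follows.

1. If an episode is open and $D_k^-=0$, close it. Step $k$ does not belong to that episode.
2. Set the debt according to one of three cases.
   - If an episode is still open, set $D_k=D_k^-$.
   - If none is open and $\tau_k\in\mathcal C_k$, step $k$ is a tracking step. Set $D_k=\max\{D_k^-,\delta_k\}$.
   - If none is open and $\tau_k\notin\mathcal C_k$, open an episode. Set $D_k=D_k^-+b$.
3. Minimize (5) over the safe plans from $(x_k,\tau_k)$, with initial debt $D_k$. During an episode opened at time $j$, also impose

$$L_{k+M|k}\ge L_j-M\bar v+\nu(k-j),\qquad L_{n|k}:=\tau_0+nt_s-\tau_{n|k}.\tag{10}$$

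4. Apply the first inputs $(u_k,v_k)$ and set $D_{k+1}^-=(D_k+v_k)_+$.

Constraint (10) prevents the optimizer from postponing the payment of the debt forever. It does not prescribe a stop.

In the rest of this section, Assumptions 1–4 hold and a safe plan exists at time $0$.

**Lemma 3 (Recursive feasibility).** Step 3 is feasible at all times, and the controller is safe.

*Proof.* Shift the plan of time $k$ and append the input of Assumption 4. By Assumption 3 and $\mathcal X_{\rm safe}\subseteq\mathcal X^s$, the result is a safe plan at time $k+1$. Its terminal delay is larger by at least $\nu$, so it satisfies (10) if an episode continues. When an episode opens, (10) follows from $|v|\le\bar v$. Finally, (3) and $g_k\le g_{k|k}$ give safety. ∎

For the analysis, define the debt increase $\Delta_k=D_k-D_k^-\in[0,\delta_k]$. Define also the *committed delays* $\ell_k^-=L_k+D_k^-$ and $\ell_k=L_k+D_k$. They satisfy

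$$\ell_0^-=0,\qquad \ell_k=\ell_k^-+\Delta_k,\qquad \ell_{k+1}^-=\ell_k+(-v_k-D_k)_+ ,\tag{11}$$

so they are nonnegative and nondecreasing. Let $Y_k=U_k(x_k,\tau_k,D_k)$ at tracking steps, and $Y_k=\bar U$ during episodes.

**Lemma 4 (Error estimates).**

(i) For all $k$, $Y_k\le\bar U$ and $z_k\le c_1Y_k$. If $k$ is a tracking step, then $D_{k+1}^-\le c_1Y_k$. If $k+1$ is also a tracking step, then

$$Y_{k+1}\le\rho Y_k+c_3\Delta_{k+1}.\tag{12}$$

(ii) If an episode opens at time $j$, then $D_j^-\le c_1\bar U$. The episode has at most $T=\lceil(c_1\bar U+b+2M\bar v)/\nu\rceil$ steps.

(iii) With $c_4=\max\{c_3,\bar U\rho^{-T}/b\}$,

$$Y_k\le c_2\rho^k\|e_0\|+c_4\sum_{j=0}^k\rho^{k-j}\Delta_j .\tag{13}$$

*Proof.* (i) At a tracking step, $V_k=V_k^0$ at $(x_k,\tau_k,D_k)$. The first $N$ steps of the computed plan are therefore an optimal nominal plan.

We show $Y_k\le\bar U$ at tracking steps by induction. If $D_k\le b$, this follows from the definition of $\bar U$. Otherwise $D_k=D_k^->0$. Then $k-1$ was a tracking step, and Lemma 1(ii) gives $Y_k\le\rho Y_{k-1}$.

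After any tracking step we thus have $U_{k+1}(x_{k+1},\tau_{k+1},D_{k+1}^-)\le\rho Y_k$. With (7), this bounds $D_{k+1}^-$. With Lemma 1(iii), it gives (12), because a debt increase at a tracking step ends at a value of at most $b$.

At tracking steps, $z_k\le c_1Y_k$ follows from the first stage cost. In an episode it follows in the same way, since the computed plan costs at most $\bar U^2$ when evaluated with zero initial debt.

(ii) Either $D_j^-=0$ or $j-1$ is a tracking step, so $D_j^-\le c_1\bar U$. Let $k$ belong to the episode. The debt is positive from $j$ to $k$, so (11) gives

$$L_k<\ell_k=\ell_j\le L_j+c_1\bar U+b .$$

By (10), $L_k\ge L_{k+M|k}-M\bar v\ge L_j-2M\bar v+\nu(k-j)$. Hence $k-j<T$.

(iii) Suppose that $k$ belongs to an episode or directly follows one. That episode opened at some $j\ge k-T$, with $\Delta_j=b$. The right side of (13) is then at least $\bar U$. If $k=0$ is a tracking step, use Lemma 1(i) and (iii). In the remaining case, $k-1$ and $k$ are tracking steps, and (13) follows by induction from (12). ∎

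The next lemma shows that the time lost in separate maneuvers does not accumulate. Let

$$R_k=\max\big(\{0\}\cup\{L_j+\delta_j:\ 0\le j\le k,\ \delta_j>0\}\big)$$

be the largest delay that the obstacles have called for up to time $k$. In particular, $R_{-1}=0$. Define

$$\Theta=c_1\bar U+\bar v+\frac{c_1\bar U}{1-\rho}.\tag{14}$$

**Lemma 5 (Delay and accumulated error).** There is a constant $c_5>0$ such that, for all $k\ge0$,

$$L_k\le R_{k-1}+\Theta,\qquad \sum_{j=0}^kY_j\le c_5(\|e_0\|+R_k).\tag{15}$$

*Proof.* If $\Delta_j>0$, then $\delta_j>0$. Step 2 and Lemma 4(ii) then give

$$\ell_j\le R_j\ \text{ at a tracking step},\qquad \ell_j\le R_j+c_1\bar U\ \text{ at the opening of an episode}.\tag{16}$$

The first claim is trivial for $k=0$. For $k\ge1$, let $j<k$ be the last time with $\Delta_j>0$. If there is none, let $j=0$, so that $\ell_j=0$. By (11) and (16),

$$L_k\le\ell_k^-\le R_{k-1}+c_1\bar U+\sum_{i=j}^{k-1}(-v_i-D_i)_+ .$$

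No episode opens in $\mathbb I_{j+1}^{k-1}$. The sum therefore runs over steps of an episode opened at $j$, followed by tracking steps, and either part may be empty. In the episode, only its last step can contribute, and by at most $\bar v$. A tracking step contributes at most $|v_i|\le c_1Y_i$. By (12), these $Y_i$ decay with ratio $\rho$ from a value of at most $\bar U$. This proves the first claim.

For the second claim, let $S_k=\sum_{j=0}^k\Delta_j$. Summing (13) shows that it suffices to bound $S_k$ by a constant times $\|e_0\|+R_k$. By (11), if $S_k>0$, then $S_k$ is at most the committed delay at the last debt increase. Hence (16) gives $S_k\le R_k$ if no episode has opened by time $k$, and $S_k\le R_k+c_1\bar U$ in general.

Suppose that the first episode opens at $j\le k$. Since $\delta_j=b$ and $\ell_j^-\ge0$,

$$b\le R_k-L_j\le R_k+D_j^- .$$

If $j=0$, then $D_j^-=0$. Otherwise $S_{j-1}\le R_k$, and Lemma 4 gives

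$$D_j^-\le c_1Y_{j-1}\le c_1(c_2\|e_0\|+c_4R_k).$$

In both cases $b$ is at most a constant times $\|e_0\|+R_k$. The same then holds for $c_1\bar U=(c_1\bar U/b)\,b$, and hence for $S_k$. ∎

### C. Stability and Progress in Uncertain Environments

We compare the closed loop with timings of the reference that may be chosen with knowledge of the whole future.

**Definition 3 (Admissible schedule).** A schedule is a nondecreasing sequence of delays $\Lambda_k$, with $\Lambda_{-1}=0$. Its clock is $\sigma_k=\tau_0+kt_s-\Lambda_k$. It is *admissible* if, for each $k\ge0$,

$$[\sigma_k-\Theta,\ \sigma_k+b]\subseteq\mathcal C_k\qquad\text{or}\qquad\Lambda_k\ge\Lambda_{k-1}+\Theta+b .\tag{17}$$

A schedule need not obey the dynamics (1), so it can stop and restart instantly. It must keep a clear window of fixed width, or else accept a fixed extra delay at that step. Because of the second option, admissible schedules exist in every environment.

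**Theorem 1 (Safety, ISS and delay).** Suppose that Assumptions 1–4 hold and that a safe plan exists at time $0$. There is a constant $C$ such that, for any sets $\mathcal C_k\subseteq\mathcal C_k^\star$, the controller of Section IV-B has the following properties for all $k\ge0$.

(a) It is recursively feasible and safe.

(b) It is exponentially ISS with respect to the clearance deficit:

$$z_k\le C\rho^k\|e_0\|+C\sum_{j=0}^k\rho^{k-j}\delta_j .$$

(c) For every admissible schedule,

$$L_k\le\Lambda_k+\Theta,\qquad \sum_{j=0}^kz_j\le C(\|e_0\|+\Lambda_k).$$

(d) Suppose that $\mathcal C_k=(-\infty,a_k]$ for a real sequence $a_k$. Put $d_0=(\tau_0+b-a_0)_+$, $d_j=(a_{j-1}+t_s-a_j)_+$ for $j\ge1$, and $s=\|e_0\|+d_0$. Then the closed loop is ISS with respect to the slowdown $d$:

$$z_k\le Cs\,\rho^{\,k-Cs}+C\max_{1\le j\le k}d_j ,$$

where the maximum is zero for $k=0$.

*Proof.* Part (a) is Lemma 3. Part (b) follows from Lemma 4 and $\Delta_j\le\delta_j$.

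(c) By Lemma 5 and $z_j\le c_1Y_j$, it suffices to prove $R_k\le\Lambda_k$. This holds for $k=-1$. Assume that $R_{k-1}\le\Lambda_{k-1}$. Lemma 5 then gives $L_k\le\Lambda_{k-1}+\Theta$. We must show that $L_k+\delta_k\le\Lambda_k$ if $\delta_k>0$.

Under the second option in (17), this follows from $\delta_k\le b$. Under the first option, note that $\tau_k\ge\sigma_k-\Theta$, and that the desired inequality reads $\delta_k\le\tau_k-\sigma_k$. It is immediate if $\tau_k\ge\sigma_k+b$. Otherwise $[\tau_k,\sigma_k+b]\subseteq\mathcal C_k$, so (9) gives

$$b-\delta_k\ge\min\{b,\ \sigma_k+b-\tau_k\}.$$

Since $\delta_k>0$, the minimum is the second term, and the inequality follows.

(d) Fix $k$ and let $\bar d=\max_{1\le j\le k}d_j$. Set

$$Y_*=\min\Big\{\frac{\bar U}2,\frac b{2c_1}\Big\},\qquad d_*=\min\Big\{\frac b2,\frac{(1-\rho)Y_*}{c_3},\frac{Y_*}{2c_5}\Big\}.$$

If $\bar d>d_*$, then $z_k\le c_1\bar U\le c_1\bar U\bar d/d_*$. We may therefore assume $\bar d\le d_*$. In the present setting, $\delta_j=\min\{b,(\tau_j+b-a_j)_+\}$.

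We first show that the bound $Y_j\le Y_*$ persists. Suppose that it holds for some $j<k$. Then $j$ is a tracking step, so $\tau_j\le a_j$ and $D_j\ge\tau_j+b-a_j$. Also, $D_{j+1}^-\le c_1Y_*\le b/2$. It follows that

$$\tau_{j+1}+b-a_{j+1}\le D_j+v_j+d_{j+1}\le D_{j+1}^-+\bar d\le b .$$

Thus $j+1$ is a tracking step with $\Delta_{j+1}\le\bar d$, and

$$Y_{j+1}\le\rho Y_j+c_3\bar d\le Y_* .\tag{18}$$

Next we bound the time needed to reach this level. Let $m\le k$ be the first time with $Y_m\le Y_*$, and let $m=k+1$ if there is none. Whenever $j\le k$ and $\delta_j>0$,

$$L_j+\delta_j\le\tau_0+jt_s+b-a_j\le d_0+j\bar d .$$

Hence $R_j\le d_0+j\bar d$ for $j\le k$, and Lemma 5 yields

$$mY_*\le c_5(s+m\bar d)\le c_5s+mY_*/2 .$$

So $m\le c_6s$, where $c_6=2c_5/Y_*$.

If $m=0$, then $Y_0\le c_5s$ by Lemma 5, and (18) gives $Y_k\le c_5s\rho^k+c_3\bar d/(1-\rho)$. If $m\ge1$, then $c_6s\ge1$. Using (18) when $m\le k$, and $Y_k\le\bar U$ when $m=k+1$, we get

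$$Y_k\le\bar U\rho^{k-m}+\frac{c_3\bar d}{1-\rho}\le\bar Uc_6s\,\rho^{\,k-c_6s}+\frac{c_3\bar d}{1-\rho}.$$

The claim follows from $z_k\le c_1Y_k$. ∎

Part (a) is the conclusion of [1, Theorem 2]. It holds on the same set of initial states, up to the bound on $v$. The input in (b) depends on where the controller has driven the clock. Parts (c) and (d) remove this dependence, since their bounds involve only the initial condition and the sets $\mathcal C_k$. In particular, if some admissible schedule has bounded delay, then $z_k\to0$ even if the obstacles never disappear.

When an obstacle cannot be passed, the comparison extends to other controllers.

**Corollary 1 (Following an obstacle).** In the setting of Theorem 1(d),

$$\tau_k\ge\min\Big\{\tau_0+kt_s,\ \min_{j\le k}\big(a_j-b+(k-j)t_s\big)\Big\}-\Theta .\tag{19}$$

In particular, $\tau_k\to\infty$ whenever $a_k\to\infty$. Moreover, let $\tau'$ be any clock with inputs $v'$ and $\tau_0'=\tau_0$. Suppose that $\tau_j'\le a_j+A$ for all $j$ and some $A\ge0$. Then

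$$\sum_{j=0}^kz_j\le C\Big(\|e_0\|+A+b+\sum_{j=0}^{k-1}|v_j'|\Big).$$

If also $v_j'\le0$ for all $j$, then $\tau_k\ge\tau_k'-(A+b+\Theta)$.

*Proof.* The schedule $\Lambda_k=\max_{j\le k}(\tau_0+jt_s+b-a_j)_+$ is admissible, so Theorem 1(c) gives (19). The delay $L'$ of $\tau'$ satisfies $\Lambda_k\le A+b+\max_{j\le k}L_j'$. This maximum is at most $\sum_{j<k}|v_j'|$, and it equals $L_k'$ if $v'\le0$. Apply Theorem 1(c) again. ∎

The minimum in (19) has the form of the output of a greedy shaper in network calculus [17].

**Remark 1 (Sensing and computation).** The controller and the proofs use $\mathcal C_k$ only on $[\tau_k,\tau_k+b]$. The inclusion in (17) and the form of $\mathcal C_k$ in (d) need hold only on that interval.

Also, $\mathcal C_k\subseteq\mathcal C_k^\star$ was used only to obtain $V_k=V_k^0$ at tracking steps. One may therefore take $\mathcal C_k=\mathbb R$ if $V_k=V_k^0$ at $(x_k,\tau_k,D_k^-)$, and $\mathcal C_k=\mathbb R\setminus\{\tau_k\}$ otherwise. These sets contain $\mathcal C_k^\star$, so (a)–(c) hold for every schedule that is admissible for $\mathcal C_k^\star$. This variant needs one extra nominal optimization per step and no collision check.

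**Remark 2 (Limitations).** The constants come from worst-case estimates and may be conservative. The theorem gives no useful progress bound where no clock value is clear. This happens if the reference path is permanently blocked, or if $M$ is too short to stop from the reference speed.

## V. Examples

The three examples are analytical. In each of them, $t_s=w=1$, $W=I$ and $\bar v=2$. The statements about the original controller also hold without the bound on $v$. In this section, subscripts $1$ and $2$ on $e$ and on the vector input $u$ denote components.

### A. Vehicle Alongside an Obstacle

Let $x=(\xi,y)$ collect the longitudinal and lateral positions, and let

$$x^+=(\xi+u_1,\;u_2),\qquad 0\le u_1\le2,\quad |u_2|\le1,\quad |y|\le1 .$$

The reference is $r^x(\tau)=(\tau,0)$, $r^u=(1,0)$. Take $P=2I$, $\mathcal X^s=\mathcal X_{\rm safe}=\{\|e\|_\infty\le1\}$ and $\kappa=(1-e_1,0)$. For $\eta=1/(2N+2)$, define

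$$g_{n|k}=g_n=\min\{u_1,\ \xi-n+1,\ y,\ \eta-u_2\}.\tag{20}$$

This models a narrow obstacle that travels at the reference speed. A moving vehicle with $y>0$ must keep a lateral offset of at least $\eta$ until it has dropped back by one unit. Every time shift of the reference satisfies $g_n\le0$.

The law $\kappa$ removes the error in one step and has $q\le p$. The input $u=0$, $v=-1$ is a safe law. Assumptions 1–4 thus hold with $v_0=\nu=1$, and so do the hypotheses of [1, Theorem 2].

**Proposition 1.** Let $M\ge N\ge1$, $\tau_0=0$ and $x_0=(0,y_0)$ with $0<y_0\le\eta$.

(i) Every safe controller has $z_0\ge\eta$.

(ii) The original controller gives $x_k=(k,\eta)$ for all $k\ge1$.

(iii) With $\mathcal C_k=(-\infty,k-3N-2]$, the controller of Section IV-B gives $z_k\to0$ exponentially.

*Proof.* (i) At time $0$, constraint (20) requires $u_1=0$ or $u_2\ge\eta$.

(ii) Suppose that $x_k=(k,y)$ and $\tau_k=k$, with $0<y\le\eta$. Apply $u=(1,\eta)$, $v=0$ for $N$ steps, and then the safe law. This plan is safe, and it costs at most $(2N+2)\eta^2<1/N$.

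A plan with $u_1=0$ or $\xi_{n|k}\le n-1$ at one of its first $N$ steps costs at least $1/N$, by the Cauchy–Schwarz inequality. By induction along the horizon, an optimal plan therefore has $u_2\ge\eta$ at all these steps. Among such plans, only $u=(1,\eta)$, $v=0$ on these steps minimizes the cost. Hence $x_{k+1}=(k+1,\eta)$ and $\tau_{k+1}=k+1$.

(iii) A nominal plan with initial clock $\tau\le k-3N-2$ satisfies

$$\xi_{n|k}\le\xi_{k+N|k}\le\tau+3N+1\le n-1 .$$

Followed by the safe law, it is a safe plan. So $\mathcal C_k\subseteq\mathcal C_k^\star$, and Theorem 1(d) applies with $d_j=0$ for $j\ge1$. ∎

Since $y_0$ is arbitrarily small, the original controller is not ISS with respect to any input that vanishes when the reference is feasible. By (i), no safe controller satisfies such an estimate for $z_k$. This is why Theorem 1 measures clearance rather than constraint violation.

The example also shows that $\nu>0$ cannot be dropped. Replace (20) by

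$$\min\big\{\xi-n+1,\ y,\ \max\{|u_1-1|,\ \eta-u_2\}\big\},$$

and use the safe law $u=(1,\eta)$, $v=0$. All assumptions hold with $\nu=0$, and the same sets $\mathcal C_k$ are clear. Yet every safe controller has $\xi_k=k$ and $y_k\ge\eta$ for all $k\ge1$. None can satisfy (c) or (d).

### B. Double Integrator Behind a Slower Vehicle

Let $x=(\xi,\zeta)$ collect position and speed, with $x^+=(\xi+\zeta,u)$ and $\zeta,u\in[0,2]$. The reference is $r^x(\tau)=(\tau,1)$, $r^u=1$. Take $N=1$, $M\ge2$ and

$$\kappa=1-e_1-e_2,\qquad p=\|e\|^2+3(e_1+e_2)^2,$$

$$\mathcal X^s=\{|e_1+e_2|\le1,\ |e_2|\le1\},\qquad \mathcal X_{\rm safe}=\mathcal X^s\cap\{\zeta=0\}.$$

Under $\kappa$ and $v=0$, the next error is $(e_1+e_2)(1,-1)$. Assumption 2 therefore holds with $v_0=1$. From any point of $\mathcal X^s$, the braking input $(u,v)=(0,e_1+e_2-1)$ reaches $\mathcal X_{\rm safe}$ in one step. The safe law is $(u,v)=(0,-1)$.

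For $\varepsilon\in(0,1)$, a lead vehicle with speed $1-\varepsilon$ is described by

$$g_{n|k}=g_n=\min\{\zeta,\ \xi-(1-\varepsilon)n\}.$$

As in [1], standstill counts as safe. Assumptions 1–4 hold.

**Proposition 2.** Suppose that a safe plan exists at time $0$.

(i) The original controller has $\zeta_k=0$ infinitely often, so $\limsup_k\|e_k\|\ge1$.

(ii) With $\mathcal C_k=(-\infty,(1-\varepsilon)k-5]$, the controller of Section IV-B has $\limsup_kz_k\le C\varepsilon$, where $C$ does not depend on $\varepsilon$.

(iii) Every safe controller has $\limsup_kz_k\ge\varepsilon$.

*Proof.* If $\zeta_k>0$ for all large $k$, safety requires

$$\xi_k\le(1-\varepsilon)k\quad\text{for all large }k.\tag{21}$$

This is incompatible with $\limsup_k|\zeta_k-1|<\varepsilon$, which proves (iii).

For (i), suppose that $\zeta_k>0$ for all large $k$. The position $\xi_{k+1}$ does not depend on $u_k$. For large $k$, (21) therefore shows that $g_k\le0$ and $g_{k+1}\le0$ for every input. Every nominal plan from the current state can then be completed by braking. The original controller thus coincides with nominal MPC, whose value decreases by the stage cost. It follows that $\zeta_k\to1$, which contradicts (21).

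For (ii), note that $|e_1|\le2$ on $\mathcal X^s$. A nominal plan with initial clock $\tau$ has $\xi_{k|k}\le\xi_{k+1|k}\le\tau+5$. If $\tau\in\mathcal C_k$, braking completes it to a safe plan. Theorem 1(d) then applies with $d_j=\varepsilon$ for $j\ge1$. ∎

The linear gain in Theorem 1(d) is therefore of the best possible order.

### C. The Need for a Margin

No causal controller can match all safe motions chosen in hindsight. A related discussion of hindsight benchmarks is given in [18]. Take the system of Section V-B with $x_0=(0,1)$, $\tau_0=0$ and a hidden parameter $\theta\in\{0,\tfrac12\}$. Let $g_0=g_1=-1$ and

$$g_n=\min\{\zeta,\ |\xi-n+\theta|-\tfrac15\},\qquad n\ge2 .$$

Set $g_{n|k}=g_n$ for $n\le k+1$, and $g_{n|k}=\zeta$ otherwise. Assumptions 1–4 hold.

Knowing $\theta$, one applies $u_0=1-\theta$ and then $u_k=1$. This is safe and gives $\xi_n=n-\theta$ for all $n\ge2$.

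A deterministic causal controller must choose $u_0$, and hence $\xi_2$, before it learns $\theta$. For one of the two values of $\theta$, the distance from $\xi_2+\theta$ to the integers is at least $1/4$. Safety then forces $\zeta_n=0$ for all $n\ge2$. Some restriction on the benchmark, such as the margin in Definition 3, is therefore necessary. We do not claim that the width (14) is minimal.

## VI. Conclusions

Safe MPFTC in its original form need not converge when a-priori unknown constraints are active. Under Assumptions 1–4, a clock debt and a constraint on the terminal delay give ISS while preserving safety. The delay stays within a constant of that of every admissible schedule, and the accumulated error is at most linear in that schedule's delay and the initial error. Open problems include finding the smallest sufficient margin, allowing model errors, and guaranteeing progress where the reference can be followed only at reduced speed or by a detour.
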